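# A Bellman view of the policy gradient lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the global lower bound on the expected return due to Ghosh, Machado and Le Roux. The proof applies the log-sum inequality to the Bellman equations of two policies at one state, then averages over states. It works with finite sums only, and needs no importance sampling over trajectories, no exchange of infinite series and no gradients. It also makes no assumption on the supports of the policies, and a change to its last step gives a stronger, multiplicative bound.

## 1 Introduction

Many reinforcement learning algorithms improve a policy $\mu$ by optimizing a surrogate objective built from the values and visitation frequencies of $\mu$. Some surrogates are only accurate near $\mu$ and must be paired with a small step [5]. Others lie below the expected return everywhere and touch it at $\mu$, so that any progress on the surrogate is progress on the return.

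Ghosh, Machado and Le Roux [4] obtain a surrogate of the second kind. They split a policy gradient update into an improvement operator and a projection, and prove that, for nonnegative rewards,

$$J(\pi)\;\ge\; J(\mu)+\sum_s d^\mu(s)\sum_a \mu(a|s)\,Q^\mu(s,a)\log\frac{\pi(a|s)}{\mu(a|s)}. \tag{1}$$

This bound, their Proposition 6, is the main guarantee of their framework: it shows that even an inexact projection increases the return. Although (1) is a finite sum over states and actions, the proofs we know unroll the process into trajectories of every length, apply an inequality there, and then sum the result back up.

In this work, we show that one Bellman backup is enough. The idea is to compare the two value functions through $V^\mu\log(V^\pi/V^\mu)$ instead of $V^\pi-V^\mu$. The first quantity is at most the second, and it satisfies a Bellman inequality whose reward is the inner sum in (1).

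We also record two consequences: (a) the multiplicative bound that underlies expectation-maximization (EM) methods; (b) the fact that the best policy in any class is a global solution of its own projection problem.

## 2 Background

The setting is that of [4]. States and actions are finite in number, $p(s'|s,a)$ is the transition kernel, $r(s,a)\ge 0$ the reward, $d_0$ the initial distribution and $\gamma\in[0,1)$ the discount factor. Policies are stationary. Functions of the state are column vectors and measures on states are row vectors.

As usual, $\log 0=-\infty$, and a term with weight zero equals zero whatever it multiplies.

### 2.1 State-Action Formulation

The values of a policy $\pi$ are nonnegative and are determined by the Bellman equations [8]:

$$V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a),\qquad Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V^\pi(s'). \tag{2}$$

Its expected return is $J(\pi)=d_0V^\pi$. Let $P_\mu(s,s')=\sum_a\mu(a|s)p(s'|s,a)$. The discounted state measure of $\mu$, unnormalized as in the proof in [4], is $d^\mu=\sum_{t\ge0}\gamma^t d_0P_\mu^t$. We only use that

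$$d^\mu\ge0,\qquad d^\mu(I-\gamma P_\mu)=d_0. \tag{3}$$

### 2.2 Operator Formulation

Let $Z=d^\mu V^\mu$, which is written $\mathbb E_\mu[V^\mu]$ in [4]. When $Z>0$, the improvement operator sends $\mu$ to the distribution

$$\mathcal I\mu(s,a)=\frac1Z\,d^\mu(s)\,\mu(a|s)\,Q^\mu(s,a).$$

Write $\mathcal I\mu(s)$ for its marginal and $\mathcal I\mu(a|s)$ for its conditional. The projection minimizes, over a class $\Pi$ of realizable policies, the state-weighted KL divergence

$$D(\mathcal I\mu\,\|\,\pi)=\sum_s\mathcal I\mu(s)\,KL\big(\mathcal I\mu(\cdot|s)\,\|\,\pi(\cdot|s)\big)=\sum_{s,a}\mathcal I\mu(s,a)\log\frac{\mathcal I\mu(a|s)}{\pi(a|s)}. \tag{4}$$

## 3 A Bellman View of the Lower Bound

Fix any two policies $\pi$ and $\mu$, and denote the inner sum in (1) by

$$\ell(s)=\sum_a\mu(a|s)\,Q^\mu(s,a)\log\frac{\pi(a|s)}{\mu(a|s)}\;\in[-\infty,\infty).$$

The last term of (1) is $d^\mu\ell$, the return that $\mu$ would collect if the reward were $\ell$. The standard way to bound a return from above is to find a function $g$ with $g\ge\ell+\gamma P_\mu g$. This section gives such a function. The complete proof is in Appendix A.

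### 3.1 One backup is enough

**Proposition 1.** *Let $\varepsilon>0$, $U=V^\pi+\varepsilon$ and $g=V^\mu\log(U/V^\mu)$. Then $g$ is finite and, at every state,*

$$g\;\ge\;\ell+\gamma P_\mu g. \tag{5}$$

The Bellman equations write $V^\mu(s)$ and $V^\pi(s)$ as sums of matching nonnegative terms, and (5) is the log-sum inequality for these two sums. The constant $\varepsilon$ only keeps $g$ finite where $V^\pi$ vanishes.

### 3.2 The lower bound on the overall improvement

Multiplying (5) by $d^\mu$ and using $g\le U-V^\mu$ gives the main result.

**Proposition 2** (Proposition 6 of [4], without its support assumption). *Inequality (1) holds for all policies $\pi$ and $\mu$. When $Z>0$, its right-hand side equals*

$$J(\mu)+Z\big[D(\mathcal I\mu\,\|\,\mu)-D(\mathcal I\mu\,\|\,\pi)\big]. \tag{6}$$

*In particular, $D(\mathcal I\mu\,\|\,\pi)<D(\mathcal I\mu\,\|\,\mu)$ implies $J(\pi)>J(\mu)$.*

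### 3.3 $V^\pi-V^\mu$ cannot replace $g$

Since (1) concerns a difference of returns, the natural first attempt is to prove (5) for $\Delta=V^\pi-V^\mu$. This fails, as the following example with $\gamma=1/2$ and two actions shows.

At a state $s$, the first action pays $1$ and ends the episode, while the second pays $0$ and leads to $s'$. At $s'$, the actions pay $2$ and $0$ respectively, and both end the episode. Let $\pi$ always take the first action. Let $\mu$ be uniform at $s$ and take the second action at $s'$. Then

$$\Delta(s)-\gamma (P_\mu\Delta)(s)=\tfrac12-\tfrac12=0\;<\;\tfrac12\log2=\ell(s).$$

In contrast, $g(s')=0$ and $g(s)\to\frac12\log 2$ as $\varepsilon\to0$, so (5) is tight here. The logarithm is what makes a state-by-state argument possible.

### 3.4 The steps that disappear

The proof in [4, Appendix E.2] has four stages:

1. Write the return as a series over trajectory prefixes, and change measure from $\pi$ to $\mu$ on each prefix.
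2. Apply $u\ge1+\log u$ to the likelihood ratios, obtaining an auxiliary objective.
3. Differentiate that objective, exchange two sums over time, and condition on each intermediate state and action to recover $Q^\mu$ and $d^\mu$.
4. Match the result with the gradient of (6), and identify the constant of integration.

The derivatives can be avoided by rearranging the auxiliary objective directly, as EM derivations do [13, 14]. This gives the shortest earlier argument we know. It still needs the product formula for prefix probabilities, the change of measure, and the Markov property at every time. It must also justify rearranging a double series whose terms have both signs and may be infinite.

None of these steps occurs in our proof. The only facts it uses about the decision process are the linear relations (2) and (3), and the only inequality is $\log u\le u-1$. In particular, $Q^\mu$ need not be reassembled from future rewards, because it appears at once as the coefficient of $\log(\pi/\mu)$.

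## 4 Other guarantees under the Bellman perspective

### 4.1 A multiplicative bound

Replacing the estimate $g\le U-V^\mu$ by a second use of the log-sum inequality gives more.

**Proposition 3.** *If $J(\mu)>0$, then $J(\pi)\ge J(\mu)\exp\big(d^\mu\ell/J(\mu)\big)$.*

Since $e^u\ge1+u$, this is at least as strong as (1). It is the EM bound for the model of Toussaint and Storkey [14], obtained here without building that model.

### 4.2 The optimal policy as a fixed point

Proposition 4 of [4] states that the best realizable policy is fixed by improvement followed by projection. Its proof checks that a gradient vanishes. The lower bound gives global minimality, with no smoothness or convexity assumption on the class.

**Proposition 4.** *Let $\pi^\ast$ maximize $J$ over a set $\Pi$, with $J(\pi^\ast)>0$. Then $\pi^\ast$ minimizes $D(\mathcal I\pi^\ast\,\|\,\cdot)$ over $\Pi$, and every minimizer has return $J(\pi^\ast)$.*

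## 5 Related Work

Logarithmic lower bounds on the return go back to Dayan and Hinton [2], and were developed for trajectories by Kober and Peters [6] and Le Roux [7]. Toussaint and Storkey [14] treat discounted problems by applying EM to a mixture of finite-horizon models. The state-action statement proved here and its operator interpretation are due to Ghosh et al. [4]. Vaswani et al. [15] place a closely related surrogate in a mirror ascent framework. Our contribution is the proof, and we claim no priority for the bounds.

Bellman equations have been combined with EM before. Tottori and Kobayashi [13] use the analogues of (2) and (3) to compute the E-step, after deriving the objective from trajectories. Song et al. [11] propose applying EM directly to value functions, which is close in aim to our approach, although [13] reports that their derivation overlooks a parameter dependence. Rudner et al. [9] derive a Bellman recursion for a variational objective in goal-reaching problems. Štrupl et al. [12] and Russo [10] give state-by-state proofs of improvement for the exact update $\pi=\mu Q^\mu/V^\mu$, whereas (1) concerns an arbitrary $\pi$.

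Both of our tools are classical. The log-sum inequality is textbook material [1], and Do [3] applies it along a recursion to bound the divergence between hidden Markov models. Averaging a Bellman residual against $d^\mu$ is the mechanism of the performance difference lemma of Kakade and Langford [5]. We are not aware of an earlier proof of (1) through inequality (5).

## 6 Conclusion

The global lower bound of [4] follows from an inequality that holds at each state separately. Once two value functions are compared through $V^\mu\log(V^\pi/V^\mu)$, that inequality is a single application of the log-sum inequality. The same computation covers zero rewards, deterministic policies and mismatched supports.

## Broader Impact

This paper simplifies the proof of an existing guarantee and proposes no new algorithm. We expect its uses to be in teaching and analysis.

## A Proof of the lower bound

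We use the log-sum inequality in the following form. For finitely many $x_i,y_i\ge0$, with $x=\sum_ix_i$ and any positive $y\ge\sum_iy_i$,

$$x\log\frac yx\;\ge\;\sum_i x_i\log\frac{y_i}{x_i}. \tag{7}$$

Indeed, by $\log u\le u-1$, the right side minus the left is $\sum_{x_i>0}x_i\log\frac{xy_i}{yx_i}\le\sum_{x_i>0}\big(\frac{xy_i}{y}-x_i\big)\le0$.

**Proposition 1.** *Let $\varepsilon>0$, $U=V^\pi+\varepsilon$ and $g=V^\mu\log(U/V^\mu)$. Then $g$ is finite and $g\ge\ell+\gamma P_\mu g$.*

*Proof.* The function $g$ is finite because $U>0$. By (2), and since $\varepsilon\ge\gamma\varepsilon$,

$$\begin{aligned}
V^\mu(s)&=\sum_a\mu(a|s)\,r(s,a)+\sum_{a,s'}\gamma\,\mu(a|s)\,p(s'|s,a)\,V^\mu(s'),\\
U(s)&\ge\sum_a\pi(a|s)\,r(s,a)+\sum_{a,s'}\gamma\,\pi(a|s)\,p(s'|s,a)\,U(s').
\end{aligned}$$

Apply (7), with the terms of the first line as the $x_i$ and those of the second as the $y_i$:

$$g(s)\ge\sum_a\mu(a|s)\,r(s,a)\log\frac{\pi(a|s)}{\mu(a|s)}+\sum_{a,s'}\gamma\,\mu(a|s)\,p(s'|s,a)\,V^\mu(s')\left[\log\frac{\pi(a|s)}{\mu(a|s)}+\log\frac{U(s')}{V^\mu(s')}\right].$$

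By (2), the total coefficient of $\log\frac{\pi(a|s)}{\mu(a|s)}$ is $\mu(a|s)Q^\mu(s,a)$, so these terms add up to $\ell(s)$. The others add up to $\gamma(P_\mu g)(s)$. $\square$

**Proposition 2.** *For all $\pi$ and $\mu$, we have $J(\pi)\ge J(\mu)+d^\mu\ell$. When $Z>0$, the right-hand side equals (6), so $D(\mathcal I\mu\,\|\,\pi)<D(\mathcal I\mu\,\|\,\mu)$ implies $J(\pi)>J(\mu)$.*

*Proof.* By Proposition 1, then (3), then $\log u\le u-1$,

$$d^\mu\ell\;\le\;d^\mu(I-\gamma P_\mu)g\;=\;d_0\,g\;\le\;d_0(U-V^\mu)\;=\;J(\pi)-J(\mu)+\varepsilon .$$

The left side does not depend on $\varepsilon>0$, which proves (1).

For (6), note that $D(\mathcal I\mu\,\|\,\mu)$ is finite, since $\mathcal I\mu(s,a)>0$ forces $\mu(a|s)>0$. Subtracting two instances of (4) gives

$$D(\mathcal I\mu\,\|\,\mu)-D(\mathcal I\mu\,\|\,\pi)=\sum_{s,a}\mathcal I\mu(s,a)\log\frac{\pi(a|s)}{\mu(a|s)}=\frac{d^\mu\ell}{Z}.\qquad\square$$

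## B Proofs of the other guarantees

**Proposition 3.** *If $J(\mu)>0$, then $J(\pi)\ge J(\mu)\exp\big(d^\mu\ell/J(\mu)\big)$.*

*Proof.* As above, $d^\mu\ell\le d_0g$. Applying (7) with $x_s=d_0(s)V^\mu(s)$ and $y_s=d_0(s)U(s)$ gives

$$d_0g\le J(\mu)\log\frac{J(\pi)+\varepsilon}{J(\mu)}.$$

Divide by $J(\mu)$, exponentiate, and let $\varepsilon\to0$. $\square$

**Proposition 4.** *Let $\pi^\ast$ maximize $J$ over a set $\Pi$, with $J(\pi^\ast)>0$. Then $\pi^\ast$ minimizes $D(\mathcal I\pi^\ast\,\|\,\cdot)$ over $\Pi$, and every minimizer has return $J(\pi^\ast)$.*

*Proof.* Take $\mu=\pi^\ast$. Since $d^\mu\ge d_0$, we have $Z\ge J(\pi^\ast)>0$. For every $\pi\in\Pi$, Proposition 2 gives

$$Z\big[D(\mathcal I\pi^\ast\,\|\,\pi)-D(\mathcal I\pi^\ast\,\|\,\pi^\ast)\big]\;\ge\;J(\pi^\ast)-J(\pi)\;\ge\;0 .$$

Thus $\pi^\ast$ is a minimizer. For any minimizer $\pi$ the left side is zero, so $J(\pi)=J(\pi^\ast)$. $\square$
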